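# WORST-CASE ANALYSIS OF BIN PACKINGS WITH FEW RUNS OF CONSECUTIVE ITEMS

Claude

*Autonomous unpublished manuscript*

We study bin packing when the cost of a bin is a monotone concave function of the number of items in it. If every bin must hold a single run of the sorted list, it is known that unit bins can cost asymptotically 1.691 times the optimum, while bins of capacity 2 cost no more than the unit-capacity optimum. We ask what happens when a bin may hold $t$ runs. We show that the smallest capacity at which $t$ runs cause no asymptotic loss, for every such cost function, is exactly $c_t=2^t/(2^t-1)$. At any capacity $c$ with $1\le c<c_t$, the asymptotic worst-case ratio is at most $c_t/c$. The classical objective, the number of bins, is the worst cost function, and its relative loss is at least one third of $c_t/c-1$. The upper bounds are obtained by converting an arbitrary packing without looking at the cost function. The conversion takes polynomial time when $t$ and the accuracy are fixed.

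---

In the bin packing problem with general cost structures, items with sizes in $(0,1]$ are placed in bins of capacity 1. A bin with $j$ items costs $f(j)$, where $f$ is monotone and concave, and the total cost is to be minimized. The classical problem is the case in which every nonempty bin costs 1.

Anily, Bramel and Simchi-Levi (1994) introduced this model and based its analysis on *consecutive* packings, in which each bin holds one run of the list sorted by size. They proved that the **next-fit increasing (NFI)** heuristic finds the best consecutive packing. Its asymptotic ratio is at most $1.691\ldots$, with equality for the classical cost. They also showed that a consecutive packing with overfilled bins, of load at most 2, costs no more than the optimum. Consecutiveness can therefore be paid for either with 69% more cost or with twice the capacity.

In this paper we determine how these two prices fall when a bin may take its items from $t$ places in the sorted list. As an illustration, take eight items of each of the sizes 0.15, 0.34 and 0.51. The optimum uses eight bins with three runs each, and **NFI** uses 13. With two runs, nine bins suffice:

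- six bins $\{0.34,0.51\}$;
- two bins $\{0.15,0.15,0.15,0.51\}$;
- one bin $\{0.15,0.15,0.34,0.34\}$.

If the capacity is raised to 1.02, two runs cost nothing: use four bins of the last kind and four bins $\{0.51,0.51\}$.

Our main result is that, asymptotically and for all lists and all concave costs, two runs cost nothing at capacity $4/3$, three runs at capacity $8/7$, and $t$ runs at capacity $2^t/(2^t-1)$. For the classical cost none of these capacities can be lowered. Below this threshold we determine the worst relative loss to within a factor of 3. In particular, it is of order $2^{-t}$ for unit bins.

Sections 1 and 2 give the model and the notation, and Section 3 reviews earlier work. In Section 4 we decompose a single bin fractionally and show how to round such decompositions. Section 5 treats the classical problem and Section 6 general costs. Section 7 contains a consequence for the knapsack problem and shows that absolute ratios behave differently from asymptotic ones.

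## 1. THE MODEL AND MOTIVATION

Let $L$ be a list of $n$ items with sizes $0<w_1\le\cdots\le w_n\le1$. A *run* is a set of items with consecutive indices. The *load* of a set is the sum of its sizes. A *packing* is a partition of $L$ into bins of load at most 1. For an integer $t\ge1$ and a capacity $c$, a *$(t,c)$-packing* is a partition of $L$ into bins of load at most $c$, each a union of at most $t$ runs.

We assume $1\le c<2$ unless stated otherwise. At $c=2$ a single run already matches the optimum, by Theorem 2 of Anily, Bramel and Simchi-Levi.

Let $\mathcal F$ be the class of nondecreasing concave functions on the nonnegative integers with $f(0)=0$ and $f(1)=1$. The cost of a partition $P$ is $Z_f(P)=\sum_{X\in P}f(|X|)$.

If stock is shelved by size, $t$ bounds the number of places visited to fill one container. If the list has few distinct sizes, as in cutting stock problems, $t$ essentially bounds the number of different lengths in a cutting pattern. Some partitioning problems have consecutive optimal solutions (Chakravarty, Orlin and Rothblum 1985). Bin packing does not, and the dependence on $t$ measures how far it is from having this property.

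## 2. NOTATION AND DEFINITIONS

Let $Z_f^*(L)$ be the least cost of a packing and $Z_f^{t,c}(L)$ the least cost of a $(t,c)$-packing. The *asymptotic ratio* is

$$R_f(t,c)=\lim_{N\to\infty}\ \sup\left\{\frac{Z_f^{t,c}(L)}{Z_f^*(L)}: Z_f^*(L)\ge N\right\}.$$

Throughout, $c_t=2^t/(2^t-1)$.

The *flat* cost functions are $f_k(j)=\min\{j,k\}$. The classical cost is $f_1$, for which we write $b^*(L)$ and $b^{t,c}(L)$. On $\{0,\ldots,n\}$, every $f\in\mathcal F$ is a convex combination of $f_1,\ldots,f_n$. Indeed, with $\Delta_k=f(k)-f(k-1)$, the coefficient of $f_k$ is $\Delta_k-\Delta_{k+1}$ for $k<n$ and $\Delta_n$ for $k=n$.

A *pattern* is a vector $y$ of nonnegative integers indexed by items, possibly the zero vector. It represents an imaginary bin with $y_i$ copies of item $i$. Its load is $w(y)=\sum_i w_iy_i$ and its cardinality is $|y|=\sum_i y_i$. If $y_i>0$, then $i$ is a *type* of $y$, and its $y_i$ copies form a *block*. We identify a set of items with its indicator vector.

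A *$(t,c)$-pattern* has at most $t$ types and load at most $c$. A *$(t,c)$-cover* of $x$ is a representation $x=\sum_y\mu_y\,y$ by $(t,c)$-patterns with multipliers $\mu_y\ge0$. Its *weight* is $\sum_y\mu_y$. Let $\nu(x)$ be the least weight of a cover, with $t$ and $c$ understood. We use three elementary facts.

- For $a_j\ge0$, we have $\nu(\sum_j a_jx_j)\le\sum_j a_j\nu(x_j)$.
- The weight of a cover can be raised to any larger value by adding the zero pattern.
- If $\sum_y\mu_yy\ge x$, we obtain a cover of the same weight by deleting each overcovered type from a suitable fraction of every pattern.

Finally, define

$$\rho(t,c)=\sup\{\nu(X): X\text{ is a finite set of items of load at most }1\}.$$

Since $c<2$, a single item of size 1 shows that $\rho(t,c)\ge1$.

## 3. BRIEF OVERVIEW OF RELATED RESULTS

For one run and unit bins, the constant $1.691\ldots$ goes back to Baker and Coffman (1981). Csirik and Woeginger (2002) found its analog for enlarged bins in the setting of on-line bounded space packing. Epstein and Levin (2012) gave an asymptotic approximation scheme for concave costs, and Jaykrishnan and Levin (2024) gave one for all monotone costs. These schemes do not limit the number of runs.

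The closest result on bins with few types is the sparsification lemma of Jansen, Klein and Verschae (2020), which builds on a pigeonhole argument of Eisenbrand and Shmonin (2006). For integer sizes and capacity $T$, it expresses a pattern with more than $\log_2(T+1)$ types as the average of two patterns with the same load and fewer types. Their rounding gives $T=O(1/\epsilon^2)$ at the price of a relative increase $O(\epsilon)$ in capacity. In our terms, this corresponds to capacity $1+O(2^{-t/2})$ for the classical cost. Lemma 1(b) below is an inexact form of their exchange.

Kuhlmann, Oertel and Weismantel (2024) apply the pigeonhole principle repeatedly, with geometrically decreasing errors, to approximate an element of a semigroup using few generators. We use this idea too, but we must also conserve the supply of every item and respect a one-sided capacity.

By linear programming duality, $\rho(t,1)$ measures the loss in an integer knapsack problem when at most $t$ variables may be positive. Kohli and Krishnamurti (1992) treat $t=1$, and Chirkov and Shevchenko (2006) study the general restriction. No novelty is claimed for our single-bin estimates at $c=1$. The contributions here are the exact capacity threshold, the tradeoff below it, and their validity for runs under all concave costs. Table I gives some values.

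**Table I.** Asymptotic Price of $t$ Runs

| Runs | Least capacity with no loss | $\sup_f R_f(t,1)$ | Reference |
|---|---|---|---|
| 1 | 2 | $1.691\ldots$ | Anily et al.; Lemma 4 |
| 2 | 4/3 | between 8/7 and 4/3 | Lemma 4, Theorems 2 and 3 |
| 3 | 8/7 | between 19/18 and 8/7 | Lemma 4, Theorems 2 and 3 |
| 4 | 16/15 | between 42/41 and 16/15 | Lemma 4, Theorems 2 and 3 |
| 7 | 128/127 | between 375/374 and 128/127 | Lemma 4, Theorems 2 and 3 |

## 4. PRELIMINARIES

This section provides two tools. The first bounds the weight needed to cover one bin. The second turns a cover of a list into a $(t,c)$-packing.

### 4.1. Covering a Single Bin

**Theorem 1.** *For every $t\ge1$, every capacity $c>0$ and every pattern $x$ of load at most $c$,*

$$\nu(x)\le\max\{1,\ c_t\,w(x)/c\}.$$

*In particular, $\rho(t,c)\le\max\{1,c_t/c\}\le2$ for $1\le c<2$.*

In this subsection we rescale sizes so that $c=1$. Put $\theta=2^{-t}$, so that $c_t=1/(1-\theta)$. An item is *large* if its size exceeds $\theta$, and *small* otherwise. We begin with two ways of removing a type.

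**Lemma 1.** *Let $y$ be a pattern with exactly $m\ge1$ types and load $S$.*

*(a) If $m\ge2$, then $(2^m-2)y$ is the sum of $2^m-1$ patterns, each with fewer than $m$ types and load at most $S$.*

*(b) If $S\le1-2^{-m}$ and every item of $y$ has size greater than $2^{-m}$, then $y$ is the average of two patterns, each with fewer than $m$ types and load within $2^{-m}$ of $S$.*

**Proof.** List the $2^m$ unions of blocks of $y$ in nondecreasing order of load, as $0=u_0,u_1,\ldots,u_{2^m-1}=y$. Let $d_j=u_j-u_{j-1}$. Coordinate $i$ of $d_j$ is $0$ or $\pm y_i$, so both $y+d_j$ and $y-d_j$ are patterns.

Since $d_j\ne0$ and $w(d_j)\ge0$, the vector $d_j$ has a positive coordinate. Hence $y-d_j$ has fewer types than $y$, and its load is at most $S$. Since $\sum_jd_j=y$, these patterns sum to $(2^m-2)y$. This proves (a).

For (b), choose $j$ with $w(d_j)\le S/(2^m-1)\le2^{-m}$. Every item of $y$ is larger than this, so $d_j$ also has a negative coordinate. Thus both $y+d_j$ and $y-d_j$ lose a type. ∎

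Exchange (a) increases the weight but never increases the load. Exchange (b) preserves the weight but needs some free space. The next lemma chooses between them according to the load.

**Lemma 2.** *Let $m\ge t$, and let $y$ be a pattern of large items with at most $m$ types and load $S\le1$. Then*

$$\nu(y)\le\frac{1-2^{-m}}{1-\theta},\tag{1}$$

$$\nu(y)\le1\quad\text{if }S\le1-\theta+2^{-m},\tag{2}$$

$$\nu(y)\le\frac S{1-\theta}\quad\text{if }S\ge1-\theta.\tag{3}$$

**Proof.** We use induction on $m$. If $m=t$, then $y$ is itself a $(t,1)$-pattern, so $\nu(y)\le1$ and all three claims hold.

Let $m>t$. The claims for $m-1$ cover patterns with fewer than $m$ types, so assume that $y$ has exactly $m$. Lemma 1(a) gives

$$\nu(y)\le\frac{2^m-1}{2^m-2}\cdot\frac{1-2^{-(m-1)}}{1-\theta}=\frac{1-2^{-m}}{1-\theta},$$

which is (1). For the other claims, note that $1-\theta+2^{-m}\le1-2^{-m}$. We distinguish three cases.

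**Case 1.** ($S\le1-\theta+2^{-m}$) Lemma 1(b) applies, and both resulting patterns have load at most $1-\theta+2^{-(m-1)}\le1$. By (2) for $m-1$, each has a cover of weight 1, and hence so does $y$. This proves (2), and also (3) in this range.

**Case 2.** ($1-\theta+2^{-m}<S\le1-2^{-m}$) Lemma 1(b) gives two patterns whose loads lie in $[1-\theta,1]$ and average to $S$. Apply (3) for $m-1$ to both and take the average.

**Case 3.** ($S>1-2^{-m}$) Here (3) follows from (1). ∎

**Proof of Theorem 1.** Let $S=w(x)$ and $W=\max\{1,S/(1-\theta)\}$. Let $a$ be the load of the small items of $x$. By Lemma 2, the large items of $x$ have a cover of weight at most $W$, which we pad to weight exactly $W$. If $a=0$ we are done, so assume $a>0$.

Call a pattern *light* if its load is below $1-\theta$. Apply Lemma 1(b), with $m=t$, to each light pattern of the cover that has exactly $t$ types. We obtain a cover $\mu$ of the large items, still of weight $W$, in which every light pattern has at most $t-1$ types. Since $(1-\theta)W\ge S$,

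$$\sum_{y\text{ light}}\mu_y\bigl(1-\theta-w(y)\bigr)\ \ge\ (1-\theta)W-(S-a)\ \ge\ a.\tag{4}$$

Divide the multiplier of each light pattern $y$ among the small types $i$ in the proportions $x_iw_i/a$. In the share of type $i$, add $\lceil(1-\theta-w(y))/w_i\rceil$ copies of $i$ to $y$. The new pattern has at most $t$ types, and its load is below $1-\theta+w_i\le1$.

By (4), type $i$ is now covered at least $(x_iw_i/a)(a/w_i)=x_i$ times. Deleting any excess gives a cover of $x$ of weight $W$. ∎

### 4.2. From Covers to Runs

We return to the original scale. The next proof uses the grouping technique of Fernandez de la Vega and Lueker (1981) and the rounding of a basic solution, as in Karmarkar and Karp (1982).

**Lemma 3.** *Let $q$ be a positive integer, and let $\mu$ be a $(t,c)$-cover of a list, of weight at most $q^3$. Then the list has a $(t,c)$-packing with at most $35tq^2$ designated* exceptional *bins, such that for every $f\in\mathcal F$ the other bins cost at most $\sum_y\mu_yf(|y|)$ in total.*

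**Proof.** Pad the weight to exactly $q^3$. The load of the list is at most $2q^3$. We divide the list into two series of groups, each group being a run.

1. There are fewer than $2q^4$ items of size greater than $1/q$. Starting from the largest, cut them into groups of $q^2$ items. There are at most $2q^2$ such groups.
2. Scan the remaining items starting from the smallest, and close a group as soon as its load reaches $q^2$. There are at most $2q$ such groups, each of load at most $q^2+1$.

The last group of either series may be incomplete.

Next, arrange the patterns of $\mu$ in nonincreasing order of cardinality and cut them into $q$ *layers* of weight $q^2$. A pattern that straddles a cut is split and has a separate multiplier in each layer.

Consider the linear equations in these multipliers that preserve:

- the weight of each layer;
- the total number of copies of items from each group of the first series;
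- the total load of the copies of items from each group of the second series.

There are at most $5q^2$ equations, and $\mu$ is a nonnegative solution. Hence some nonnegative solution has at most $5q^2$ positive entries. Round it down. This gives a multiset of patterns, called *templates*, with at most $q^2$ from each layer. If $\delta_G$ is the load of the copies from group $G$ lost in rounding, then $\sum_G\delta_G\le10q^2$.

Open a bin for each template. Let $G$ be a group with a predecessor $G^-$ in its series. Go through the template blocks whose types belong to $G^-$. Working from one end of $G$, give each block the longest next run, possibly empty, that exceeds neither its cardinality nor its load. Every bin receives at most $t$ runs, and exceeds its template in neither cardinality nor load.

The unpacked part of each group is a run. We bound its load.

In the first series, the items of $G$ are no larger than those of $G^-$, so only the cardinality restriction matters. Since $|G|\le|G^-|$, the number of unpacked items is at most the number of lost copies from $G^-$. Their load is therefore at most $\delta_{G^-}$.

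In the second series, the items of $G$ are no smaller than those of $G^-$, so only the load restriction matters. If $G$ is not exhausted, each block leaves less than $1/q$ of its load unused. Since $w(G)\le w(G^-)+1$, the unpacked load is at most $1+\delta_{G^-}+\beta/q$, where $\beta$ is the number of blocks offered to $G$.

There are at most $tq^3$ blocks. Including the first group of each series, the total unpacked load is at most

$$2q^2+2q+10q^2+tq^2\le(14+t)q^2,$$

and it forms at most $4q^2$ runs. Next-fit packs a run of load $s$ into at most $2s+1$ bins of one run each. Thus $(32+2t)q^2$ further bins suffice. Declare these bins exceptional, together with those made from the first layer. Their number is at most $(33+2t)q^2\le35tq^2$.

For $j\ge2$, a bin made from layer $j$ has no more items than any pattern of layer $j-1$. There are at most $q^2$ such bins, and layer $j-1$ has weight $q^2$ in $\mu$. As $f$ is monotone, these bins cost at most the contribution of layer $j-1$ to $\sum_y\mu_yf(|y|)$. Summing over $j$ completes the proof. ∎

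## 5. THE THRESHOLD FOR THE CLASSICAL BIN PACKING PROBLEM

We now show that $c_t$ cannot be lowered. The difficult bin consists of $t$ items in geometric progression and one further item that fills it.

**Lemma 4.** *If $1\le c<c_t$, then*

$$\rho(t,c)\ \ge\ 1+\frac{2^t-1}{3(2^t-1)-t}\left(\frac{c_t}c-1\right).$$

**Proof.** Choose $u$ with $c/2^t<u<1/(2^t-1)$, and let $a=1/u-(2^t-1)>0$. Let $X$ consist of $t$ *main* items of sizes $2^ju$, $j=0,\ldots,t-1$, and one *extra* item of size $au$. The load of $X$ is 1.

Give main item $j$ the value $3\cdot2^j-1$ and the extra item the value $a$. The value of $X$ is $V+a$, where $V=3(2^t-1)-t$. We claim that every $(t,c)$-pattern on $X$ has value at most $V$.

Suppose that the pattern has $N$ main copies, of total load $su$. Since $c<2^tu$, the integer $D=2^t-1-s$ is nonnegative. The main copies have value

$$3s-N=V-3D+(t-N),$$

and the extra copies have value less than $2^t-s=D+1$.

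The binary expansion is the unique shortest representation of $s$ as a sum of powers of 2, because two equal powers can be merged. The $t$ binary digits of $s$ are the complements of those of $D$, and $D$ has at most $D$ ones. Hence $N\ge t-D$, and the main copies have value at most $V-2D$. This proves the claim if $D\ge1$ or if there are no extra copies.

In the remaining case, $s=2^t-1$ and at most $t-1$ main types occur. The main copies then do not form the binary expansion of $s$, so $N\ge t+1$. The total value is less than $(V-1)+1=V$, and the claim holds again.

Consequently $\nu(X)\ge1+a/V$. As $u$ decreases to $c/2^t$, the number $a$ tends to $(2^t-1)(c_t/c-1)$. ∎

**Theorem 2.** *Let $t\ge1$ and $1\le c<2$. Then $R_{f_1}(t,c)=\rho(t,c)$. This ratio equals 1 if and only if $c\ge c_t$, and for $c<c_t$,*

$$\frac13\left(\frac{c_t}c-1\right)\ \le\ R_{f_1}(t,c)-1\ \le\ \frac{c_t}c-1.$$

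*Moreover, every list satisfies $b^{t,c}(L)\le\rho(t,c)\,b^*(L)+O\bigl(t\,b^*(L)^{2/3}\bigr)$.*

**Proof.** Adding least-weight covers of the bins of an optimal packing gives a cover of $L$ of weight at most $\rho(t,c)b^*(L)\le2b^*(L)$. Lemma 3 with $q=\lceil(2b^*(L))^{1/3}\rceil$ proves the last assertion. Hence $R_{f_1}(t,c)\le\rho(t,c)$.

Conversely, fix a nonempty set $X$ of load at most 1. Let $L_N$ contain $N$ copies of each item of $X$, indexed so that the copies of each item form a run. Then $b^*(L_N)\le N$ and $b^*(L_N)\to\infty$.

In a $(t,c)$-packing of $L_N$, at most $|X|-1$ bins contain a run that passes from the copies of one item to those of another. These bins hold a number of items bounded independently of $N$; give each such item its own bin. Now every bin is a $(t,c)$-pattern on $X$, so

$$b^{t,c}(L_N)\ge N\nu(X)-O(1).$$

Thus $R_{f_1}(t,c)\ge\nu(X)$ for every $X$, and $R_{f_1}(t,c)=\rho(t,c)$. The remaining statements follow from Theorem 1, Lemma 4 and $\rho(t,c)\ge1$. ∎

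## 6. ANALYSIS OF THE GENERAL COST MODEL

In this section we prove that no concave cost is worse than the classical one, and that one conversion serves all costs at once.

**Theorem 3.** *Let $t\ge1$, $1\le c<2$ and $0<\epsilon\le1$. There is a constant $K=O(t^3/\epsilon^8)$ such that, for every packing $P$ of any list, some $(t,c)$-packing $Q$ of that list satisfies*

$$Z_f(Q)\le\bigl(\rho(t,c)+\epsilon\bigr)Z_f(P)+K\qquad\text{for all }f\in\mathcal F.$$

*For fixed $t$ and $\epsilon$ and rational data, $Q$ can be computed from $P$ in polynomial time.*

Lemma 3 alone does not suffice, because one exceptional bin with many tiny items can cost as much as the whole of $P$. Following an idea of Epstein and Levin, we first pack the smallest items separately.

To cut a set of items into *batches*, scan it in increasing order of index and close a batch as soon as its load exceeds 1. The last batch may have load at most 1. Every batch has load at most 2, and it fits in a unit bin once its last item is removed. If the set has load at most $s$, for a positive integer $s$, there are at most $s$ batches.

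The following is a case of Corollary 1 of Anily, Bramel and Simchi-Levi. We include a short proof.

**Property 1.** *For every $f\in\mathcal F$, the batches of a set cost no more than any packing of that set.*

**Proof.** It suffices to consider $f_k$. If a packing has $h$ bins with at least $k$ items, its cost is $hk$ plus the number of items outside these bins. The first $h$ batches consist of the smallest items, and they either exhaust the set or have load at least $h$. They therefore contain at least as many items as those $h$ bins. Charge $k$ for each of these batches and 1 for each remaining item. ∎

**Lemma 5.** *Let $P$ be a packing of $L$ with $M$ bins, and let $H$ and $r$ be positive integers. Let $I$ be the union of the first $H$ batches of $L$, or all of $L$ if there are fewer. There is a packing $P'$ with at most $M+2(r+2)H$ bins such that:*

*(a) each batch in $I$ has bins of its own, one for its last item and one for its other items, if any;*

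*(b) $Z_f(P')\le(1+2/r)Z_f(P)+(r+2)H$ for all $f\in\mathcal F$.*

**Proof.** Select the $rH$ bins of $P$ with the most items, or all bins if there are fewer. Let $J$ be the union of $I$ and the selected bins. Its load is at most $(r+2)H$, so it has at most $(r+2)H$ batches. Since $I$ is an initial segment of both $L$ and $J$, the batches of $J$ begin with those of $I$.

Form $P'$ by removing $J$ from $P$ and packing every batch of $J$ as described in (a). Separating the last item raises the cost of a batch by at most 1. It remains to show that the unsplit batches and the remnants of $P$ together cost at most $(1+2/r)Z_f(P)$. We may take $f=f_k$.

**Case 1.** ($P$ has at least $rH$ bins with $k$ or more items) The selected bins cost $rHk$, and the batches cost at most $(r+2)Hk$. The other bins do not become more expensive. The increase is at most $2Hk\le(2/r)Z_f(P)$.

**Case 2.** (Otherwise) Every unselected bin has fewer than $k$ items, so its cost equals its cardinality. Thus $Z_f(P)$ is the sum of the costs of the packings that $P$ induces on $J$ and on $L\setminus J$. By Property 1, replacing the former by the batches of $J$ does not increase the cost. ∎

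**Proof of Theorem 3.** Write $\rho=\rho(t,c)$, so that $1\le\rho\le2$. Let $P$ have $M$ bins, and note that $M\le Z_f(P)$ for all $f\in\mathcal F$. Set

$$r=\lceil11/\epsilon\rceil,\qquad q_0=560tr^3,\qquad q=\max\{q_0,\lceil(4M)^{1/3}\rceil\},\qquad H=35trq^2.$$

Then $q^3\le\max\{q_0^3,8M\}$, and

$$(r+2)H\le70tr^2q^2\le\frac{q^3}{8r}\le\frac Mr+\frac{q_0^3}{8r}.$$

Lemma 5 therefore gives a packing $P'$ with at most $q^3/4+q^3/(4r)\le q^3/2$ bins and

$$Z_f(P')\le\left(1+\frac3r\right)Z_f(P)+\frac{q_0^3}{8r}.\tag{5}$$

Keep the bins of $P'$ that hold $I$. Each of them is a run. If $I=L$, take $Q=P'$.

Otherwise, let $L'=L\setminus I$. For each bin $X$ of $P'$ contained in $L'$, take a cover $\mu^X$ of weight $W=\max\{1,\nu(X)\}\le\rho$. Extend $f$ to real arguments by linear interpolation. Since $\sum_y\mu^X_y|y|=|X|$, Jensen's inequality and monotonicity give

$$\sum_y\mu^X_yf(|y|)\le W\,f(|X|/W)\le\rho f(|X|).\tag{6}$$

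The sum of these covers is a cover of $L'$ of weight at most $q^3$. Pack $L'$ by Lemma 3 and add the kept bins to obtain $Q$. Since $L'$ is a final segment of $L$, its runs are runs of $L$, and $Q$ is a $(t,c)$-packing. By (6), the kept bins and the nonexceptional bins together cost at most $\rho Z_f(P')$.

We now bound the cost of the exceptional bins. As $I\ne L$, the set $I$ has $H$ batches, each of load greater than 1. Let $\kappa$ be the least cardinality among them. Every item of $L'$ has size greater than $1/\kappa$. Thus an exceptional bin has fewer than $2\kappa$ items and costs at most $2f(\kappa)$.

On the other hand, $f$ is subadditive, so the kept bins cost at least $Hf(\kappa)$. There are at most $35tq^2=H/r$ exceptional bins, and they therefore cost at most $(2/r)Z_f(P')$ in total. Using (5),

$$Z_f(Q)\le\left(\rho+\frac2r\right)Z_f(P')\le\left(\rho+\frac{11}r\right)Z_f(P)+\frac{q_0^3}r.$$

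This is the required bound, with $K=q_0^3/r$.

No step of the construction uses $f$. Every $(t,c)$-pattern on $L'$ has fewer than $2\kappa\le2n$ items, so there are at most $(2n^2+1)^t$ such patterns. For fixed $t$, the covers $\mu^X$ and the basic solution in Lemma 3 are thus obtained from linear programs of polynomial size. The other steps are sorting and scanning. ∎

Applying Theorem 3 to an optimal packing and using Theorem 2, we obtain our main conclusion.

**Corollary 1.** *For all $t\ge1$, $1\le c<2$ and $f\in\mathcal F$,*

$$R_f(t,c)\le R_{f_1}(t,c)\le\max\{1,c_t/c\}.$$

*In particular, $\sup_{f\in\mathcal F}R_f(t,c)=1$ if and only if $c\ge2^t/(2^t-1)$.*

Theorem 3 can also be applied to the output of any heuristic. If that heuristic does not use the cost function, neither does the converted one.

## 7. EXTENSIONS AND CONCLUSIONS

Theorem 1 also gives the exact price of using few types in the minimization form of the integer knapsack problem.

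**Corollary 2.** *Let items have positive sizes and nonnegative values. For every pattern $x$ there is a pattern with at most $t$ types, value at least that of $x$, and load at most $c_t\,w(x)$. For each $t\ge1$, the factor $c_t$ is best possible.*

**Proof.** We may assume $x\ne0$. At capacity $c_tw(x)$, Theorem 1 expresses $x$ as a convex combination of patterns with at most $t$ types. One of them has value at least that of $x$. The values in the proof of Lemma 4 exclude every smaller factor. ∎

It is natural to ask whether the bounds of Sections 5 and 6 hold without additive terms. The next theorem shows that they do not.

**Theorem 4.** *Let $t\ge2$.*

*(a) For unit bins, $\sup_L b^{t,1}(L)/b^*(L)=3/2$.*

*(b) There is a list with $b^{t,c}(L)>b^*(L)$ for every $c$ with $1\le c<1+1/(3t(t+1))$. For $t\ge8$, this range includes $c=c_t$.*

**Proof.** (a) The upper bound pairs overflow items, as in Section 5 of Anily, Bramel and Simchi-Levi. Open $M=b^*(L)$ bins and put the items larger than $1/2$ in different bins. Add the other items in sorted order. When an item does not fit, set it aside and move to the next bin.

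Each item set aside, together with the bin that refused it, has load greater than 1. So at most $M-1$ items are set aside, and the process ends within the $M$ bins. These items fit in pairs into $\lfloor M/2\rfloor$ further bins. Every bin has at most two runs.

For the lower bound, take items of sizes $2^j$, $j=0,\ldots,2t$. Let $A$ and $B$ be the sums over even and odd $j$, respectively. Take capacity $U=3(A+B)$ and add items of sizes $U-A$ and $U-B$. In a packing with two bins, these two items are separated and both bins are full. By uniqueness of binary expansions, one bin contains exactly the powers with even $j$, and so has at least $t+1$ runs. Dividing all sizes by $U$ gives $b^*=2$ and $b^{t,1}\ge3$.

(b) Take one item of each integer size from $2t$ to $4t$. The even sizes sum to $U=3t(t+1)$. For each of the $t$ odd sizes $s$, add a partner of size $U-s$, which exceeds $U/2$. The items fill $t+1$ bins of capacity $U$ exactly.

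In any partition into $t+1$ bins of load below $U+1$, all loads equal $U$, and the partners lie in different bins. Any two items have total size greater than $4t$, so the partner of $s$ is packed with $s$ alone. The remaining bin holds the $t+1$ even sizes, no two of which are consecutive in the list. Dividing by $U$ gives the required list. Finally, $2^t-1>3t(t+1)$ for $t\ge8$. ∎

Three questions remain open. Below the threshold, we have determined $R_{f_1}(t,c)-1$ only to within a factor of 3. We have proved that capacity $c_t$ is necessary for the classical cost, but other individual costs may need less; a linear cost needs no enlargement at all. Lastly, Theorem 4 shows that if no extra bin is allowed, the required enlargement is at least of order $1/t^2$. We do not know whether this order suffices.
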